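\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Additive regression with an unknown H\"older design density and long-memory errors: pointwise and sup-norm minimax bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate one component $f_1$ of an additive regression function of $r$ blocks of $d$ predictors. The joint design density is unknown, bounded away from zero and H\"older of order $\beta>0$. The errors are homoskedastic, stationary Gaussian and independent of the design, with spectral density bounded below, and they may have long memory. Let $s_1$ be the H\"older smoothness of $f_1$ and $s$ the least smoothness of the other components. All statements concern squared pointwise and sup-norm loss and hold up to logarithmic factors. We prove that $f_1$ can be estimated as well as if the other components were known if and only if $s+\beta\ge ds_1/(2s_1+d)$. When at least two of the other components have smoothness $s$, the minimax rate is $N^{-2e^*}$, where
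\[
e^*=\min_{k\ge0}\ \frac{k+1}{2+\frac d{s_1}+\frac d{s+\beta}\,(1+q+\cdots+q^{k-1})},\qquad q=\Big(1-\frac\beta s\Big)_+ .
\]
For $s<ds_1/(2s_1+d)$, every $k$ is the minimizer for some $\beta$, so the rate has infinitely many phases. In the bivariate model with $d\le2$ the rate is given by the minimum over $k\in\{0,1\}$ alone. The estimators use the smoothness indices, but need no information about the dependence of the errors.

\medskip
{\bf AMS Subject Classification: 62G05, 62G08, 62G20, 62C20}
\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}\label{model}
Y_i=U(W_i)+\varepsilon_i,\qquad U(x_1,\dots,x_r)=\mu+\sum_{m=1}^rf_m(x_m),\qquad i=1,\dots,N,
\end{equation}
where $r\ge2$ and each $x_m$ ranges over $[0,1]^d$. The points $W_i=(X_{1i},\dots,X_{ri})$ are i.i.d.\ with an \emph{unknown} joint density $h$, and each $f_m$ integrates to zero. The classical additive model is the case $d=1$. The errors are independent of the design and may have long memory, that is, $\Var(\sum_{i\le N}\varepsilon_i)\asymp N^{2-\alpha}$ with $0<\alpha<1$. We want to recover $f_1$, and we regard $\mu,f_2,\dots,f_r$ and $h$ as nuisance parameters.

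Additive models are used because they display the effect of each predictor separately. Their theory rests on the \emph{oracle property}: a component of smoothness $s_1$ should be estimable at the rate $N^{-2s_1/(2s_1+d)}$ that would be available if the others were known. Benhaddou and Liu (2022) obtained this rate, up to a logarithmic factor, under homoskedastic long-memory errors. They weight each response by $1/h$, where $h$ is a known product density, and the smoothness of the nuisance components then plays no role. They point out that the rates of Grez and Vidakovic (2018), who estimate an unknown H\"older joint density, are quite different, and they leave unknown densities aside. This raises the question of what an unknown, dependent design really costs.

Sufficient conditions for the oracle property have a long history. See Stone (1985), Mammen, Linton and Nielsen (1999), Horowitz, Klemel\"a and Mammen (2006), Efromovich (2013), van de Geer and Muro (2015), and Gregory, Mammen and Wahl (2021). The closest work is Wahl (2014). He showed, for the $L^2$-risk and independent errors, that the approximation errors of the nuisance function and of the design density multiply. In the bivariate model this leads to the sufficient condition $s_2+\beta>s_1/(2s_1+1)$. Ferrere, Gamboa and Loubes (2026) found minimax prediction rates under unknown dependent designs, for a class in which smoothness is imposed on each component times its marginal density. To our knowledge, these works neither show that a condition of Wahl's type is necessary nor give the optimal rate when it fails. For long-memory errors in random design we refer to Yang (2001) and Kulik and Raimondo (2009).

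Our tools come from the estimation of functionals under low smoothness. Truncated expansions in higher-order $U$-statistics are due to Robins et al.\ (2008, 2017). Lower bounds that perturb the design together with the regression function appear in Robins et al.\ (2009). Kennedy et al.\ (2024) found the pointwise rate for heterogeneous treatment effects, which has the same form as our exponent $e_1$ below. Hou and Li (2026) study the role of design smoothness in that problem. Aronow and Lopatto (2026) treat variance estimation under a rough design. As they do, we reweight the prior to cancel the random mass of the perturbed density.

We study pointwise and sup-norm loss over H\"older classes, with $h$ bounded away from zero and H\"older of order $\beta>0$. Let $s$ be the least smoothness of $f_2,\dots,f_r$, and put
\begin{equation}\label{par}
\Lambda=2+\frac d{s_1},\qquad \gamma=\frac d{s+\beta},\qquad q=\Big(1-\frac\beta s\Big)_+,\qquad g_k=\sum_{\nu=0}^{k-1}q^{\nu},
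\end{equation}
\begin{equation}\label{exp}
e_k=\frac{k+1}{\Lambda+\gamma g_k},\qquad e^*=\min_{k\ge0}e_k .
\end{equation}
Here $g_0=0$ and $0^0=1$, so $e_0$ is the oracle exponent. The minimum exists because $g_k$ is bounded. We construct an estimator with risk $N^{-2e^*}$, up to logarithms. For Gaussian errors with spectral density bounded below, we show that this rate is optimal whenever two nuisance components have smoothness $s$. In the bivariate model with $d\le2$, the optimal exponent is $\min(e_0,e_1)$ instead. For all $r$, $d$ and smoothness indices, the oracle rate is attainable up to logarithms exactly when $s+\beta\ge ds_1/(2s_1+d)$.

The index $k$ has a concrete meaning. The effect of $f_2$ can be removed by comparing observations that are close in $x_2$. The comparison is contaminated by $f_3$, which calls for a further observation close in $x_3$, and so on. In phase $k$, the information about $f_1$ that cannot be masked is carried by chains of $k+1$ observations, and the estimator has to use them.

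\section{Estimation Algorithm}

For $a>0$, let $\|\cdot\|_{C^a}$ be the sum of the sup-norms of the derivatives of order at most $\lceil a\rceil-1$ and of the H\"older seminorms, with exponent $a-\lceil a\rceil+1$, of those of the highest order. Inner products and $L^p$-norms refer to Lebesgue measure. We use the following conditions.

\medskip\noindent
{\bf Assumption A.1.} $|\mu|\le A$, $\int f_m=0$ and $\|f_m\|_{C^{s_m}}\le A$ for all $m$, where $A>0$ and $s_m>0$. The nuisance components are numbered so that $s=s_2\le\dots\le s_r$.

\noindent
{\bf Assumption A.2.} $h$ belongs to the set $\mathcal H$ of densities on $[0,1]^{rd}$ with $h\ge1/B$ and $\|h\|_{C^\beta}\le B$, where $B>1$ and $\beta>0$.

\noindent
{\bf Assumption A.3.} The error sequence is independent of the design, and $\EE\varepsilon_i^2\le\sigma^2$.

\noindent
{\bf Assumption A.4.} $(\varepsilon_1,\dots,\varepsilon_N)$ is centered Gaussian, and the eigenvalues of its covariance matrix are at least $\sigma_0^2>0$.

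\medskip
Assumption A.4 is needed only for lower bounds. It holds when the errors are stationary Gaussian with spectral density bounded below, for example for white noise and for fractional Gaussian noise and ARFIMA$(0,(1-\alpha)/2,0)$ with long memory. For $t_0\in[0,1]^d$, the minimax risks are
\[
R_N(t_0)=\inf_{\tilde f}\sup_{U,h}\EE\,|\tilde f(t_0)-f_1(t_0)|^2,\qquad
R_N^\infty=\inf_{\tilde f}\sup_{U,h}\EE\,\|\tilde f-f_1\|_\infty^2,
\]
with suprema taken under A.1 and A.2. The constants $c,C>0$ depend only on the fixed parameters in A.1--A.4 and on $r,d$. They may change from line to line, and $N$ is always large.

\paragraph{Wavelet projections.} Fix an integer $D\ge\max(\beta,s_1,\dots,s_r)$. Let $P_j$ be the orthogonal projection in $L^2([0,1]^d)$ onto the functions that are polynomials of degree at most $D$ on each dyadic cube of side $2^{-j}$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$, as in Alpert (1993). These operators are bounded on every $L^p$, uniformly in $j$. Their kernels have $L^1$-norm at most $C$ in each variable and are at most $C2^{jd}$ on the diagonal. By Taylor's formula,
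\begin{equation}\label{approx}
\|f-P_jf\|_\infty+\|Q_jf\|_\infty\le C2^{-ja}\|f\|_{C^a},\qquad 0<a\le D .
\end{equation}
It is enough here that the norm be bounded on each dyadic cube of side $2^{-(j-1)_+}$.

A \emph{node} is a pair $\lambda=(m,j)$. Let $Q_\lambda$ be the orthogonal projection in $L^2([0,1]^{rd})$ onto the functions of $x_m$ in the range of $Q_j$. For $j=0$ and $m\ge2$ we remove the constants from this range. The $Q_\lambda$ are then mutually orthogonal, and $U=\sum_\lambda Q_\lambda U$.

\paragraph{A pilot density.} Put $c_0=\min(\beta,1)/(8rd)$, $L=\lceil1/c_0\rceil$ and $n=\lfloor N/(L+2)\rfloor$. Take disjoint subsamples $\mathcal I_0,\dots,\mathcal I_{L+1}$ of size $n$. From $\mathcal I_0$, form the histogram on cubes of side $1/\lceil n^{1/(4rd)}\rceil$. Let $\widehat h$ be the closest element to it, in sup-norm, of a fixed finite $1/n$-net of $\mathcal H$. Write $\omega=h/\widehat h$ and $\Delta=\omega-1$. By Hoeffding's inequality, with probability at least $1-C/n$,
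\begin{equation}\label{pilot}
\|\Delta\|_{C^\beta}\le C,\qquad \|\Delta\|_\infty\le Cn^{-c_0}.
\end{equation}
The signed measures
\[
\widehat\Delta_\nu=\frac1n\sum_{i\in\mathcal I_\nu}\frac{\delta_{W_i}}{\widehat h(W_i)}-dw,\qquad \nu=1,\dots,L,
\]
are independent unbiased estimators of $\Delta(w)\,dw$, given $\widehat h$.

\paragraph{Steps and paths.} Let $\Delta_m$ be the marginal of $\Delta$ in $x_m$. We split multiplication by $\Delta$ into \emph{steps} from a node $(m,j)$ to a node $\lambda'=(m',j')$. Each step $\tau$ has an operator $T_\tau$, a \emph{width} $y$ and a \emph{cost} $c$.
\begin{itemize}
\item[(a)] If $m'\ne m$, there is one step, with
\[T_\tau u=Q_{\lambda'}(\Delta u),\qquad y=j',\qquad c=\max(j,j').\]
\item[(b)] If $m'=m$, there is one step for each $l\ge0$, with
\[T_\tau u=Q_{\lambda'}(u\,Q_l\Delta_m),\qquad y=\min(l,j'),\qquad c=l+(j-\max(l,j'))_+.\]
\end{itemize}

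If $s>s_1$, we replace $s$ by $s_1$ in the construction below and in its analysis. This does not change $e^*$, which equals $e_0$ for both values. Choose $J$ with $2^{Js_1}\asymp n^{e^*}$ and put
\[
\phi=P_J(t_0,x_1)-1=\sum_{j=0}^J\phi_j,\qquad \phi_j=Q_{(1,j)}\phi .
\]
Then $\la\phi,U\ra=P_Jf_1(t_0)$, $\|\phi_j\|_1\le C$ and $\|\phi_j\|_2^2\le C2^{jd}$.

A \emph{path} $\pi$ consists of a starting node $(1,j_0)$, with $j_0\le J$, and $|\pi|=p\ge0$ consecutive steps $\tau_1,\dots,\tau_p$. Denote the levels that they reach by $j_\nu$, their widths by $y_\nu$ and their costs by $c_\nu$. The path is \emph{admissible} if $p\le L$ and
\begin{equation}\label{adm}
sj_\nu+\beta(c_1+\dots+c_\nu)\le e^*\log_2n,\qquad \nu=1,\dots,p .
\end{equation}
The set $\mathcal A$ of admissible paths contains all initial segments of its elements, and it has at most $C(\ln n)^{2L+1}$ elements. Let $v_\pi=T_{\tau_p}\cdots T_{\tau_1}\phi_{j_0}$. Define $\widehat v_\pi$ in the same way, with $\widehat\Delta_\nu$ in place of $\Delta$ in the $\nu$-th step. The estimator is
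\begin{equation}\label{est}
\widehat f(t_0)=\frac1n\sum_{i\in\mathcal I_{L+1}}\frac{Y_i}{\widehat h(W_i)}\,\widehat v(W_i),\qquad
\widehat v=\sum_{\pi\in\mathcal A}(-1)^{|\pi|}\widehat v_\pi ,
\end{equation}
truncated to $[-A,A]$. The paths without steps give the linear inverse-density-weighted wavelet estimator. The other paths correct the error in $\widehat h$.

\section{Asymptotic minimax rates: the general additive model}

\begin{theorem}\label{th:low}
Let A.1--A.4 hold, and let $t_0\in[0,1]^d$.
\begin{itemize}
\item[(i)] For every $r\ge2$, $R_N^\infty\ge R_N(t_0)\ge N^{-2\min(e_0,e_1)}(\ln N)^{-C}$.
\item[(ii)] If $r\ge3$ and $s_3=s_2$, then $R_N^\infty\ge R_N(t_0)\ge N^{-2e^*}(\ln N)^{-C}$.
\end{itemize}
\end{theorem}

The upper bound rests on two lemmas. The first says that the cost of a step controls its size and that the width controls its variance. The second bounds the variance that an admissible path can accumulate.

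\begin{lemma}\label{lem:step}
Condition on a pilot that satisfies \eqref{pilot}. Let $\tau$ be a step from $\lambda$, with width $y$ and cost $c$, and let $\widehat T_\tau$ be its empirical version. For $u$ in the range of $Q_\lambda$ and bounded $F$,
\begin{gather}
\|T_\tau u\|_1\le C2^{-\beta c}\|u\|_1,\qquad \|T_\tau u\|_p\le Cn^{-c_0}\|u\|_p\quad(p=1,2),\label{size}\\
\EE\|(\widehat T_\tau-T_\tau)u\|_2^2\le C\frac{2^{dy}}n\|u\|_2^2,\qquad
\EE\la(\widehat T_\tau-T_\tau)u,F\ra^2\le \frac Cn\|F\|_\infty^2\|u\|_2^2.\label{var}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:path}
Every admissible path satisfies $\prod_{\nu=1}^{p}\max(1,2^{dy_\nu}/n)\le n^{1-\Lambda e^*}$.
\end{lemma}

\begin{theorem}\label{th:up}
Let A.1--A.3 hold. For every $r\ge2$, the estimator \eqref{est} satisfies
\[
\sup_{t_0}\ \sup_{U,h}\ \EE|\widehat f(t_0)-f_1(t_0)|^2\le N^{-2e^*}(\ln N)^C .
\]
Moreover, $R_N^\infty\le N^{-2e^*}(\ln N)^C$.
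\end{theorem}

To read these bounds, note that
\begin{equation}\label{avg}
\frac{k+2}{e_{k+1}}=\frac{k+1}{e_k}+\gamma q^k .
\end{equation}
Hence $e_{k+1}<e_k$ if and only if $\Lambda/\gamma<\kappa_k$, where $\kappa_k=(k+1)q^k-g_k$. We have $\kappa_0=1$, $\kappa_1=2q-1$ and $\kappa_{k+1}-\kappa_k=-(k+2)(1-q)q^k\le0$. The smallest minimizer $k^*$ in \eqref{exp} is therefore the first $k$ with $\kappa_k\le\Lambda/\gamma$. Theorems \ref{th:low} and \ref{th:up} now give the following.

\begin{corollary}\label{cor}
Let A.1--A.4 hold. Up to powers of $\ln N$, both $R_N(t_0)$ and $R_N^\infty$ behave as follows.
\begin{itemize}
\item[(i)] They are of the oracle order $N^{-2s_1/(2s_1+d)}$ if and only if $s+\beta\ge ds_1/(2s_1+d)$. Otherwise they are larger by a power of $N$.
\item[(ii)] If $r\ge3$ and $s_3=s_2$, they are of order $N^{-2e^*}$.
\item[(iii)] If $\Lambda/\gamma\ge2q-1$, in particular if $\beta\ge s/2$, they are of order $N^{-2\min(e_0,e_1)}$, whatever $r$ and $s_3,\dots,s_r$ are.
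\end{itemize}
\end{corollary}

\begin{remark}\rm
Fix $s<d/\Lambda$. As $\beta\downarrow0$, each $\kappa_k$ tends to $1$, while $\Lambda/\gamma\to\Lambda s/d<1$. For large $\beta$ we have $\Lambda/\gamma>1$. By continuity, for each $k\ge1$ there is an interval of values of $\beta$ on which $\kappa_k<\Lambda/\gamma<\kappa_{k-1}$. So in case (ii) every phase occurs. Also $e^*\to s/d$ as $\beta\downarrow0$, since $e^*\ge1/\max(\Lambda,\gamma)$ and $e_k\to(k+1)/(\Lambda+kd/s)$.
\end{remark}

\begin{remark}\rm
The density $h$ has $rd$ arguments, yet $r$ enters the rate in case (ii) only through constants and logarithms. Thus the rate at which $h$ itself can be estimated does not limit the estimation of $f_1$. The rate does not depend on the long-memory parameter $\alpha$ either. In fact, the proof of Theorem \ref{th:up} works conditionally on the errors.
\end{remark}

\begin{remark}\rm
The densities used in Theorem \ref{th:low} satisfy $\|h-1\|_{C^\beta}\to0$. The loss of the oracle property is therefore caused by a vanishing, unknown departure from the independent uniform design.
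\end{remark}

\section{Asymptotic minimax rates: the bivariate model}

The chains described in the introduction alternate between two rough components. If there is only one, the phases $k\ge2$ can be avoided.

\begin{theorem}\label{th:biv}
Let A.1--A.3 hold, with $s\le1$, $\beta\le1$ and $e_1<e_0$. Suppose that $r=2$, or that $r\ge3$ and $s_3\ge ds_1/(2s_1+d)$. Then
\[
\sup_{t_0}R_N(t_0)\le CN^{-2e_1},\qquad R_N^\infty\le N^{-2e_1}(\ln N)^C .
\]
\end{theorem}

If $d\le2$, the condition $e_1<e_0$ already forces $s+\beta<d/\Lambda<1$. Combining the three theorems, we obtain the rate in the bivariate model for all smoothness indices.

\begin{corollary}
Let A.1--A.4 hold with $r=2$ and $d\le2$. Up to powers of $\ln N$, both $R_N(t_0)$ and $R_N^\infty$ are of order
\[
N^{-\frac{2}{2+d/s_1}}\ \vee\ N^{-\frac{4}{2+d/s_1+d/(s_2+\beta)}} .
\]
\end{corollary}

\begin{remark}\rm
A second rough component can thus cost a power of $N$. For $d=1$, $s_1=2$ and $s=1/5$, the exponents of the root mean squared error are as follows.
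\begin{center}
\begin{tabular}{l|cccc}
$\beta$ & 0.2 & 0.1 & 0.02 & 0.005\\ \hline
$r=2$ & 0.400 & 0.343 & 0.284 & 0.271\\
$r\ge3$, $s_3=s_2$ & 0.400 & 0.343 & 0.269 & 0.233\\
phase $k^*$ & 0 & 1 & 2 & 6
\end{tabular}
\end{center}
\end{remark}

\begin{remark}\rm
Several questions remain open. Suppose that $k^*\ge2$ and that neither Corollary \ref{cor}(ii) nor Theorem \ref{th:biv} applies, for instance because $s_2<s_3<d/\Lambda$. Then we only know that the exponent lies between $e^*$ and $e_1$. Our upper bounds also hold for the $L^2$-risk, by integration, but we do not claim that they are sharp for it. We do not treat heteroskedastic errors or adaptation to the smoothness indices.
\end{remark}

\section{Proofs}

\subsection*{Proof of Theorem \ref{th:low}}

We construct two priors under which the design has the same law and the regression functions have opposite signs. Given the design, the nuisance components will cancel $f_1$ in conditional mean, except at the ends of a few chains of observations.

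\paragraph{Step 1. Scales.} Let $k$ be the smallest minimizer of $e_k$, over $\{0,1\}$ in case (i) and over all $k\ge0$ in case (ii). Put $e=e_k$ and $b=N^{-e/s_1}$. For $\nu=1,\dots,k$, put
\[
z_\nu=e\gamma q^{\nu-1},\qquad \ell_\nu=\lceil N^{z_\nu/d}\rceil ,
\]
and let $m_\nu=2$ for odd $\nu$ and $m_\nu=3$ for even $\nu$. If $k=0$, all sums and products over $\nu$ below are empty.

If $k\ge1$, then $e_k<e_{k-1}$, and \eqref{avg} gives $z_1\ge\dots\ge z_k>1$. In particular $q>0$ when $k\ge2$, and $1/b\le N^{1/d}\le\ell_k$. We have $\sum_\nu z_\nu=k+1-\Lambda e$ and $sq^{\nu-1}+\beta+\beta g_{\nu-1}=s+\beta$ for $\nu\le k$. These identities yield
\begin{equation}\label{scales}
Nb^d\prod_{\nu=1}^k\frac N{\ell_\nu^d}\asymp N^{2e},\qquad
\ell_\nu^{s}\,\ell_1^\beta\,(\ell_1\cdots\ell_{\nu-1})^\beta\asymp N^{e}.
\end{equation}

Let $\varphi(x_1)=\varphi_0((x_1-t_0)/b)$, where $\varphi_0$ is smooth and compactly supported, with $0\le\varphi_0\le\varphi_0(0)=1$. Take a smooth $\chi$ supported in $(-1,1)^d$ such that $\sum_{o\in\mathbb Z^d}\chi(x-o)^2=1$. For $w=(x_1,\dots,x_r)$, define the vector
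\[
\psi_\nu(w)=\big(\chi(\ell_\nu x_{m_\nu}-o)\big)_{o\in\{0,\dots,\ell_\nu\}^d}.
\]
It has Euclidean norm one and at most $2^d$ nonzero entries. Let $\Psi_\nu$ be the matrix with rows $\psi_\nu(W_i)^T$, $i\le N$, and put $R_\nu=\Psi_\nu\Psi_\nu^T$. With $\boldsymbol\varphi=(\varphi(X_{1i}))_{i\le N}$, define
\begin{equation}\label{res}
\mathbf r=(\mathrm{Id}-R_k)\cdots(\mathrm{Id}-R_1)\boldsymbol\varphi
=\boldsymbol\varphi+\sum_{I}(-1)^{p}R_{\nu_p}\cdots R_{\nu_1}\boldsymbol\varphi .
\end{equation}
Here and below, $I=\{\nu_1<\dots<\nu_p\}$ runs over the nonempty subsets of $\{1,\dots,k\}$.

\paragraph{Step 2. A good event for the design.} Call $i\ne i'$ \emph{$\nu$-neighbours} if $|X_{m_\nu i}-X_{m_\nu i'}|_\infty\le2/\ell_\nu$. A \emph{walk} is a sequence $i_0,\dots,i_k$ such that $\varphi(X_{1i_0})\ne0$ and $i_{\nu-1},i_\nu$ are $\nu$-neighbours for every $\nu$. The following estimates are uniform over all design densities bounded by $B$.

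The probability that some index has more than $M_0$ $\nu$-neighbours is at most $N(CN/\ell_\nu^d)^{M_0}$. Since $z_k>1$, this tends to zero for a large constant $M_0$. By \eqref{scales}, the expected number of walks with distinct indices is at most $CN^{2e}$.

Now consider a walk whose first repetition is $i_\nu=i_{\nu'}$. Necessarily $\nu'\le\nu-2$. The indices $i_0,\dots,i_{\nu-1}$ are distinct, and the last of them is subject to two constraints in the different blocks $m_{\nu-1}$ and $m_\nu$. Integrate over the points in reverse order. The expected number of such initial segments is then at most $CN^\nu\prod_{l\le\nu}\ell_l^{-d}$, which tends to zero.

So, with probability tending to one, every index has at most $M_0$ neighbours of each kind, and there are at most $N^{2e}\ln N$ walks. Call this event $\mathcal G$. The matrix $\mathrm{Id}-R_\nu$ has zero diagonal, its entries are bounded by one, and they vanish except at $\nu$-neighbours. Hence $|\mathbf r_i|$ is at most the number of walks that end at $i$, which is at most $M_0^k$ on $\mathcal G$. Therefore
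\begin{equation}\label{rnorm}
|\mathbf r|_2^2\le CN^{2e}\ln N\qquad\text{on }\mathcal G .
\end{equation}

\paragraph{Step 3. The priors.} Fix an integer $M\ge\max(k,2d/\beta)$ and put $\eta=(\ln N)^{-3}$. For every $I$ and every $a\in\{1,\dots,M\}$, introduce vectors $\xi^{I,a}_1,\dots,\xi^{I,a}_p$ and functions
\[
Z_0^{I,a}=\varphi,\qquad Z_l^{I,a}(w)=\psi_{\nu_l}(w)^T\xi_l^{I,a},\quad l=1,\dots,p .
\]
Let $\xi$ collect all these vectors. Its dimension is polynomial in $N$. Put $\rho_{I,1}=\ell_{\nu_1}^{-\beta}$, $\rho_{I,l}=\ell_{\nu_{l-1}}^{-\beta}$ for $l\ge2$, and $\rho_I=\prod_l\rho_{I,l}$. Since the $\ell_\nu$ are nonincreasing, \eqref{scales} gives
\begin{equation}\label{amp}
\rho_I^{-1}\ell_{\nu_p}^{s}\le CN^e .
\end{equation}
By invertibility of the Vandermonde matrix, there are constants $\zeta_{p,a}$ with $\sum_{a=1}^M\zeta_{p,a}a^u=\II(u=p)$ for $u=1,\dots,M$. Define
\[
H_\xi=\exp\Big(\sum_{I,a}a\eta\sum_{l=1}^p\rho_{I,l}Z^{I,a}_{l-1}Z^{I,a}_l\Big),\qquad h_\xi=\frac{H_\xi}{\int H_\xi},
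\]
\[
V_I=\rho_I^{-1}\eta^{-p}\sum_{a=1}^M\zeta_{p,a}Z_p^{I,a},\qquad
U^\pm_\xi=\pm\theta\Big(\varphi+\sum_I(-1)^pV_I\Big),\qquad \theta=N^{-e}(\ln N)^{-3k-2}.
\]

Restrict $\xi$ to the box $\mathcal B=\{|\xi|_\infty\le\ln N\}$. There $\|Z^{I,a}_{l-1}Z^{I,a}_l\|_{C^\beta}\le C\rho_{I,l}^{-1}\ln^2N$. Hence $\|\ln H_\xi\|_{C^\beta}\le C/\ln N$, so $\|h_\xi-1\|_{C^\beta}\to0$ and $h_\xi\in\mathcal H$.

Each $V_I$ is a function of $x_2$ alone or of $x_3$ alone, and the latter occurs only in case (ii). By \eqref{amp}, $\theta\|V_I\|_{C^s}\le C/\ln N$. Also $\theta\|\varphi\|_{C^{s_1}}\to0$. After moving the integrals of the components into the intercept, we see that $U_\xi^\pm$ satisfies A.1. Its first component at $t_0$ is $\pm\theta(1-\int\varphi)=\pm\theta(1+o(1))$, which does not depend on $\xi$.

Under both hypotheses, give $\xi$ the density proportional to
\[
\II_{\mathcal B}(\xi)\,\Big(\int H_\xi\Big)^N e^{-|\xi|_2^2/2},
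\]
and generate the data from $(h_\xi,U_\xi^\pm)$. The design has the same law under the two hypotheses, and $\Pr(\mathcal G)\to1$. The conditional density of $\xi$ given the design is proportional to
\begin{equation}\label{post}
\II_{\mathcal B}(\xi)\,e^{-|\xi|_2^2/2}\prod_{i=1}^NH_\xi(W_i).
\end{equation}

\paragraph{Step 4. The conditional mean.} Fix a design in $\mathcal G$, and first omit the indicator in \eqref{post}. The density then factorizes over the pairs $(I,a)$. Writing $\xi$ for the variables of one pair, the corresponding factor is
\[
\exp\Big(-\tfrac12|\xi|_2^2+a\eta\,\mathbf v^T\xi+\tfrac12a\eta\,\xi^T\mathbf G\xi\Big).
\]
Here $\mathbf v=(\rho_{I,1}\Psi_{\nu_1}^T\boldsymbol\varphi,0,\dots,0)$. The matrix $\mathbf G$ is symmetric and block tridiagonal, with zero diagonal blocks and $\mathbf G_{l,l-1}=\rho_{I,l}\Psi_{\nu_l}^T\Psi_{\nu_{l-1}}$.

On $\mathcal G$, each row and each column of $\Psi_\nu$ has boundedly many nonzero entries. So $|\mathbf v|_\infty$ and the absolute row sums of $\mathbf G$ are at most $CN^{-\beta/d}$. The factor is therefore a Gaussian density, with covariance at most $2\,\mathrm{Id}$ and mean
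\[
\sum_{u\ge1}(a\eta)^u\,\mathbf G^{u-1}\mathbf v .
\]
The coordinates of this mean tend to zero uniformly. By a union bound, the product Gaussian law gives $\mathcal B$ probability $1-o(1)$. It is thus within $o(1)$ of \eqref{post} in total variation, uniformly on $\mathcal G$.

We compute the mean of the vector $(V_I(W_i))_{i\le N}$ under this Gaussian law. Neither $\mathbf G$ nor $\mathbf v$ depends on $a$. The weights $\zeta_{p,a}$ therefore remove every term with $u\le M$ except $u=p$. By tridiagonality, the last block of $\mathbf G^{p-1}\mathbf v$, multiplied by $\Psi_{\nu_p}$, equals $\rho_IR_{\nu_p}\cdots R_{\nu_1}\boldsymbol\varphi$. The terms with $u>M$ contribute at most $C\rho_I^{-1}N^{-\beta M/d}\le C/N$ to each coordinate.

Comparing with \eqref{res}, we find that $(U^\pm_\xi(W_i))_{i\le N}$ has mean $\pm\theta\bar{\mathbf r}$, where $|\bar{\mathbf r}-\mathbf r|_\infty\le C/N$. Its covariance is the same for both signs.

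\paragraph{Step 5. Conclusion.} Given a design in $\mathcal G$, the two laws of the responses are within $o(1)$ of Gaussian laws with means $\pm\theta\bar{\mathbf r}$ and a common covariance. By A.4 this covariance is at least $\sigma_0^2\,\mathrm{Id}$. The total variation distance between the two Gaussian laws is at most $\theta|\bar{\mathbf r}|_2/\sigma_0$, which tends to zero by \eqref{rnorm}.

Hence the total variation distance between the two mixture laws of the data tends to zero, while the values of $f_1(t_0)$ differ by $2\theta(1+o(1))$. Under one of the two mixtures, any estimator errs by at least $\theta/2$ with probability at least $1/2-o(1)$. Thus $R_N(t_0)\ge c\theta^2$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:step}}

The second bound in \eqref{size} follows from \eqref{pilot} and the boundedness of the projections.

For the first bound, consider a step of type (a). Let $G(x_{m'})$ be the integral of $\Delta u$ over all other blocks, so that $T_\tau u=Q_{\lambda'}G$. Then $\|G\|_{C^\beta}\le C\|u\|_1$. Since $u=Q_ju$, applying \eqref{approx} to $\Delta$ in the variable $x_m$ also gives $\|G\|_\infty\le C2^{-j\beta}\|u\|_1$. Hence $\|T_\tau u\|_1\le C2^{-\beta\max(j,j')}\|u\|_1$.

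For a step of type (b), put $j''=\max(l,j')$. We have $\|Q_l\Delta_m\|_\infty\le C2^{-l\beta}$, which suffices when $j\le j''$. If $j>j''$, take $F$ with $|F|\le1$ and put $G=(Q_{\lambda'}F)(Q_l\Delta_m)$. This function is bounded by $C2^{-l\beta}$, and it is a polynomial of degree at most $2D$ on each dyadic cube of side $2^{-j''}$. Its $C^\beta$-norm on such a cube is therefore at most $C2^{(j''-l)\beta}$. The local form of \eqref{approx} gives
\[
|\la T_\tau u,F\ra|=|\la u,Q_jG\ra|\le C2^{-\beta(l+j-j'')}\|u\|_1 ,
\]
as required.

Next, $(\widehat T_\tau-T_\tau)u$ is a centered average of $n$ i.i.d.\ functions, and $h/\widehat h^2\le C$. For type (a), the summand is $u(W)Q_{\lambda'}(\cdot,W)/\widehat h(W)$. Its expected squared norm is at most $C2^{j'd}\|u\|_2^2$.

For type (b), the summand is $Q_{\lambda'}[u\,Q_l(\cdot,X_m)]/\widehat h(W)$. Its expected squared norm is at most $C\|Q_{\lambda'}\mathsf M_uQ_l\|_{HS}^2$, where $\mathsf M_u$ is multiplication by $u$ in $L^2([0,1]^d)$ and $HS$ denotes the Hilbert--Schmidt norm. Dropping either projection bounds this by $C2^{d\min(l,j')}\|u\|_2^2$.

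Finally, the inner products of the two summands with $F$ are $(u\,Q_{\lambda'}F)(W)/\widehat h(W)$ and $Q_l(u\,Q_{\lambda'}F)(X_m)/\widehat h(W)$. Both have second moment at most $C\|F\|_\infty^2\|u\|_2^2$. This proves \eqref{var}. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:path}}

Steps of both types satisfy $y_\nu\le j_\nu$ and $c_\nu\ge y_\nu+(j_{\nu-1}-j_\nu)_+$. For type (b), this follows from $l-\max(l,j')=\min(l,j')-j'$. Put
\[
S_\nu=y_1+\dots+y_\nu,\qquad M_\nu=\max_{1\le l\le\nu}y_l,\qquad \bar j_\nu=\max_{1\le l\le\nu}j_l\ge M_\nu .
\]
Summing the costs gives $c_1+\dots+c_\nu\ge S_\nu+\bar j_\nu-j_\nu$. So \eqref{adm} implies
\[
sj_\nu+\beta(\bar j_\nu-j_\nu)+\beta S_\nu\le e^*\log_2n .
\]
If $\beta\le s$, the left side is at least $(s-\beta)y_\nu+\beta(M_\nu+S_\nu)$. If $\beta>s$, it is at least $sM_\nu+\beta S_\nu\ge\frac12(s+\beta)(M_\nu+S_\nu)$. From now on, measure the widths in units of $e^*\log_2n/(s+\beta)$. In both cases we obtain
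\begin{equation}\label{lp}
qy_\nu+(1-q)(M_\nu+S_\nu)\le2-q,\qquad\nu=1,\dots,p .
\end{equation}
These inequalities survive a decreasing rearrangement of the widths: to get the $\nu$-th one, apply \eqref{lp} at the last position occupied by one of the $\nu$ largest widths. So assume that $y_1\ge y_2\ge\cdots$. We claim that
\begin{equation}\label{claim}
\frac{S_k}{k+1}\le\max_{1\le i\le k}\frac{g_i}{i+1},\qquad 1\le k\le p .
\end{equation}

By \eqref{lp}, $y_1=1-\delta$ with $\delta\ge0$, and $S_\nu\le qS_{\nu-1}+1+(1-q)\delta$. Since $g_\nu=qg_{\nu-1}+1$, induction gives
\[
S_k\le g_k+\vartheta\delta,\qquad \vartheta=1-2q^{k-1}.
\]
If $\vartheta\le0$, then \eqref{claim} follows. Otherwise $k\ge2$. Put $\varrho=\max(g_{k-1}/k,\,g_1/2)$. Using $\delta\le1-S_k/k$, we get
\[
S_k\,\frac{k+\vartheta}k\le g_k+\vartheta=g_{k-1}+\frac{1+\vartheta}2\le\varrho\,(k+1+\vartheta).
\]
Hence $S_k\le\varrho(k+1)$, which proves \eqref{claim}.

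Let $k$ be the number of factors in the lemma that exceed one. If $k=0$, the assertion is the inequality $e^*\le1/\Lambda$. Otherwise the product equals $n^{e^*\gamma S_k-k}$. For $i\le k$, the inequality $e^*\le e_i$ gives
\[
\frac{e^*\gamma g_i}{i+1}\le1-\frac{\Lambda e^*}{i+1}\le1-\frac{\Lambda e^*}{k+1}.
\]
Together with \eqref{claim}, this yields $e^*\gamma S_k-k\le1-\Lambda e^*$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:up}}

Write $e=e^*$ and $V=N^{-1}\sum_i\varepsilon_i^2$. We show that
\begin{equation}\label{cond}
\EE\big[|\widehat f(t_0)-f_1(t_0)|^2\mid\varepsilon\big]\le(1+V)N^{-2e}(\ln N)^C .
\end{equation}
The first assertion follows because $\EE V\le\sigma^2$. Owing to the truncation, the failure of \eqref{pilot} contributes at most $C/N$. So we condition on the errors and on a pilot that satisfies \eqref{pilot}, and we bound the untruncated estimator.

Let $\bar\varepsilon$ be the mean of the errors over $\mathcal I_{L+1}$, and put $\widetilde U=U+\bar\varepsilon$. This is an additive function with the same components as $U$, and $\bar\varepsilon^2\le CV$. Given $\widehat v$, the estimator is an average of independent terms. Its mean is $\la\widehat v,\omega\widetilde U\ra$, and its variance is at most $C(1+V)\|\widehat v\|_2^2/n$.

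\paragraph{Variance.} Different steps of a path use independent subsamples. By Lemmas \ref{lem:step} and \ref{lem:path}, every $\pi\in\mathcal A$ satisfies
\begin{equation}\label{l2}
\EE\|\widehat v_\pi\|_2^2\le C2^{Jd}\prod_\nu\max(1,2^{dy_\nu}/n)\le Cn^{1-2e}.
\end{equation}
Let $\pi_\nu$ be the initial segment of $\pi$ with $\nu$ steps. Then
\begin{equation}\label{tel}
\widehat v_\pi-v_\pi=\sum_{\nu=1}^pT_{\tau_p}\cdots T_{\tau_{\nu+1}}(\widehat T_{\tau_\nu}-T_{\tau_\nu})\,\widehat v_{\pi_{\nu-1}} .
\end{equation}
Each $T_\tau$, preceded by the projection of its initial node, is bounded on $L^1$. Its adjoint is therefore bounded on $L^\infty$. The second bound in \eqref{var} and \eqref{l2} now give
\[
\EE\la\widehat v_\pi-v_\pi,\omega\widetilde U\ra^2\le C(1+V)n^{-2e}.
\]
Put $v=\sum_{\pi\in\mathcal A}(-1)^{|\pi|}v_\pi$. Summing over the paths, we see that the mean squared distance of the estimator from $\la v,\omega\widetilde U\ra$ is at most $C|\mathcal A|^2(1+V)n^{-2e}$.

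\paragraph{Bias.} The expansions $\widetilde U=\sum_\lambda Q_\lambda\widetilde U$ and $\Delta_m=\sum_lQ_l\Delta_m$ converge absolutely and uniformly. Hence
\[
\la v_\pi,\omega\widetilde U\ra=\la v_\pi,\widetilde U\ra+\sum_\tau\la v_{\pi\tau},\widetilde U\ra,
\]
where $\pi\tau$ runs over all extensions of $\pi$ by one step. In the alternating sum over $\mathcal A$, every admissible path with at least one step cancels. This leaves
\begin{equation}\label{bias}
\la v,\omega\widetilde U\ra-\la\phi,\widetilde U\ra=\sum_{\pi\in\mathcal A}(-1)^{|\pi|}\sum_{\tau:\ \pi\tau\notin\mathcal A}\la v_{\pi\tau},\widetilde U\ra .
\end{equation}
Suppose that $\tau$ has cost $c$ and ends at level $j'$. All components of $\widetilde U$ have smoothness at least $s$, so \eqref{approx} and \eqref{size} give
\[
|\la v_{\pi\tau},\widetilde U\ra|\le C(1+V)^{1/2}\,2^{-sj'-\beta c}\,\|v_\pi\|_1,\qquad
\|v_\pi\|_1\le C\min\big(2^{-\beta(c_1+\dots+c_p)},\,n^{-c_0p}\big).
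\]
Recall that $c\ge l$ for steps of type (b). If $p=L$, the inner sum in \eqref{bias} is therefore at most $C(1+V)^{1/2}/n$. If $p<L$, then \eqref{adm} fails at the last step of $\pi\tau$. The inner sum is then at most
\[
C(1+V)^{1/2}\sum_{j',l\ge0}\min\big(n^{-e},2^{-sj'-\beta l}\big)\le C(1+V)^{1/2}n^{-e}\ln^2n .
\]
Finally, $\la\phi,\widetilde U\ra=P_Jf_1(t_0)=f_1(t_0)+O(n^{-e})$. This proves \eqref{cond}.

\paragraph{Sup-norm.} We use the standard device of taking a median. Split the data into $G=\lceil C_1\ln N\rceil$ groups of size $\lfloor N/G\rfloor$, and compute \eqref{est} in each group. Given the errors, the resulting estimators are independent. In at least $7G/8$ groups, the mean square of the errors is at most $16V$.

By \eqref{cond} and Chebyshev's inequality, the estimator from each such group is within $(1+V)^{1/2}N^{-e}(\ln N)^C$ of $f_1(t_0)$ with probability at least $7/8$. By Hoeffding's inequality, the median of all $G$ estimators is within the same distance with probability at least $1-\exp(-cG)$.

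Compute this median on a grid of mesh $N^{-1/\min(s_1,1)}$, and extend it by the value at the nearest grid point. For large $C_1$, a union bound shows that the error bound holds at all grid points with probability at least $1-1/N$. The extension adds an error of at most $C/N$, and the estimator is bounded by $A$. Taking expectations completes the proof. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:biv}}

We difference observations that are close in $x_2$, an idea used for variance estimation by Robins et al.\ (2008). Keep the subsamples and the pilot of Section 2, and condition as in the previous proof. Write $e=e_1$ and $w=(t,x)$, where $x=x_2$ and $t$ collects the other blocks.

Take a dyadic partition of $[0,1]^d$ into $K\asymp n^{e\gamma}$ cubes. Since $e_1<e_0$, we have $K\ge n$. Let $\mathcal K(x,x')=K$ if $x$ and $x'$ lie in the same cube, and $\mathcal K(x,x')=0$ otherwise. Define $\phi$ as before, with $2^{Js_1}\asymp n^e$.

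Let $\mathsf P$ be the orthogonal projection onto the sums over $m\ne2$ of functions of $x_m$ in the range of $P_{J'}$, where $J'\ge J$ and $2^{J'd}\asymp n^{\Lambda e}$. It is bounded on every $L^p$. Note that
\begin{equation}\label{bivscales}
2^{J'd}K/n^2\asymp1,\qquad 2^{Jd}K/n^2\asymp n^{-2e}.
\end{equation}
The centered function $F_0=\sum_{m\ne2}f_m$ has components of smoothness at least $d/\Lambda$. Hence $\|F_0-\mathsf PF_0\|_\infty\le Cn^{-e}$.

\paragraph{The population equation.} For a function $u$ of $t$, put
\[
\mathcal E(u,F)=\iint\mathcal K(x,x')\,u(t)\,[F(w)-F(w')]\,\omega(w)\omega(w')\,dw\,dw' .
\]
Then $\mathcal E(u,1)=0$. If $F$ is a function of $t$, define the operator $E$ by
\[
\mathcal E(u,F)=\la u,F\ra-\la u,1\ra\la F,1\ra+\la Eu,F\ra .
\]
Explicitly, $\la Eu,F\ra=\iint u(t)[F(t)-F(t')]\varkappa(t,t')\,dt\,dt'$, where
\[
\varkappa(t,t')=\iint\mathcal K(x,x')\omega(t,x)\omega(t',x')\,dx\,dx'-1=O(n^{-c_0}).
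\]
So $E$ has norm $O(n^{-c_0})$ on every $L^p$. Symmetrizing in $x$ and $x'$ gives
\[
\mathcal E(u,f_2)=\frac12\iint\mathcal K(x,x')u(t)\,[f_2(x)-f_2(x')]\,[\omega(t,x)\omega(t',x')-\omega(t,x')\omega(t',x)]\,dw\,dw' .
\]
Since $s,\beta\le1$, this is at most $CK^{-(s+\beta)/d}\|u\|_1\le Cn^{-e}\|u\|_1$ in absolute value.

Let $v=\sum_{p=0}^L(-\mathsf PE)^p\phi$. Then $\|v\|_1\le C$ and $\|v+\mathsf PEv-\phi\|_1\le C/n$. Therefore
\begin{equation}\label{bivbias}
\mathcal E(v,U)=\la v+\mathsf PEv,F_0\ra+\la Ev,F_0-\mathsf PF_0\ra+\mathcal E(v,f_2)=f_1(t_0)+O(n^{-e}).
\end{equation}

\paragraph{The estimator.} Write $W_i=(t_i,x_i)$. On the subsample $\mathcal I_\nu$, an unbiased estimator of $\mathcal E$ is
\[
\widehat{\mathcal E}_\nu(u,F)=\frac1{n(n-1)}\sum_{i\ne i'}\frac{\mathcal K(x_i,x_{i'})}{\widehat h(W_i)\widehat h(W_{i'})}\,u(t_i)\,[F(W_i)-F(W_{i'})].
\]
Given one argument, the kernel of this $U$-statistic is nonzero with probability at most $B/K$. By the Cauchy--Schwarz inequality, the second moments of its first-order projections are at most $B/K$ times its own. Since $K\ge n$, Hoeffding's variance formula gives
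\begin{equation}\label{uvar}
\Var\,\widehat{\mathcal E}_\nu(u,F)\le\frac{CK}{n^2}\iint\mathcal K(x,x')\,u(t)^2[F(w)^2+F(w')^2]\,dw\,dw' .
\end{equation}
Define $\mathsf P\widehat E_\nu$ from $\widehat{\mathcal E}_\nu$ as $\mathsf PE$ is defined from $\mathcal E$, and put
\[
\widehat v=\sum_{p=0}^L(-1)^p\,\mathsf P\widehat E_p\cdots\mathsf P\widehat E_1\phi .
\]
The estimator is $\widehat{\mathcal E}_{L+1}(\widehat v,Y)$, in which $Y_i$ replaces $F(W_i)$, truncated to $[-A,A]$.

Sum \eqref{uvar} over an orthonormal basis of the range of $\mathsf P$. The squares of the basis functions add up to at most $C2^{J'd}$ at every point, so \eqref{bivscales} yields $\EE\|\mathsf P\widehat E_\nu u\|_2^2\le C\|u\|_2^2$. Thus $\widehat v$ and all the partial products that define it have expected squared norm at most $C2^{Jd}$.

The functional $u\mapsto\mathcal E(u,U)$ is the inner product with a bounded function of $t$. Telescoping as in \eqref{tel}, and applying \eqref{uvar} with bounded $F$, we obtain
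\begin{equation}\label{bivvar}
\EE\big[\widehat{\mathcal E}_{L+1}(\widehat v,U)-\mathcal E(v,U)\big]^2\le C2^{Jd}K/n^2\le Cn^{-2e}.
\end{equation}

\paragraph{The errors.} Their contribution is $\sum_{i\in\mathcal I_{L+1}}a_i\varepsilon_i$, where
\[
a_i=\frac1{n(n-1)}\sum_{i'\ne i}\frac{\mathcal K(x_i,x_{i'})}{\widehat h(W_i)\widehat h(W_{i'})}\,[\widehat v(t_i)-\widehat v(t_{i'})].
\]
Given $\widehat v$, the weights $a_i$ are exchangeable and sum to zero. Hence $\EE a_ia_{i'}=-\EE a_i^2/(n-1)$ for $i\ne i'$. Conditioning on $W_i$ and arguing as for \eqref{uvar}, we also have $\EE a_i^2\le CK\|\widehat v\|_2^2/n^3$. Therefore
\begin{equation}\label{bivnoise}
\EE\Big(\sum_ia_i\varepsilon_i\Big)^2\le\frac{CK}{n^3}\,\EE\|\widehat v\|_2^2\sum_i\varepsilon_i^2\le CVn^{-2e}.
\end{equation}
By \eqref{bivbias}, \eqref{bivvar} and \eqref{bivnoise}, the mean squared error given the errors is at most $C(1+V)N^{-2e_1}$, uniformly in $t_0$. This proves the pointwise bound. The sup-norm bound follows by the median argument in the proof of Theorem \ref{th:up}. \hfill$\Box$

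\begin{thebibliography}{99}

\bibitem{alpert} Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. {\it SIAM J. Math. Anal.} {\bf 24}, 246--262.

\bibitem{al} Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem{bl} Benhaddou, R. and Liu, Q. (2022). Adaptive estimation for the nonparametric bivariate additive model in random design with long-memory dependent errors. arXiv:2205.10886.

\bibitem{ef} Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. {\it Ann. Statist.} {\bf 41}, 1542--1568.

\bibitem{fgl} Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

\bibitem{gmw} Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. {\it Ann. Statist.} {\bf 49}, 1514--1536.

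\bibitem{gv} Grez, G. A. S. and Vidakovic, B. (2018). Empirical wavelet-based estimation for non-linear additive regression models. Preprint.

\bibitem{hkm} Horowitz, J., Klemel\"a, J. and Mammen, E. (2006). Optimal estimation in additive regression models. {\it Bernoulli} {\bf 12}, 271--298.

\bibitem{hl} Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

\bibitem{kbrw} Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. {\it Ann. Statist.} {\bf 52}, 793--816.

\bibitem{kr} Kulik, R. and Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. {\it Ann. Statist.} {\bf 37}, 3396--3430.

\bibitem{mln} Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} {\bf 27}, 1443--1490.

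\bibitem{r08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} {\bf 2}, 335--421.

\bibitem{r09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electron. J. Stat.} {\bf 3}, 1305--1321.

\bibitem{r17} Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. {\it Ann. Statist.} {\bf 45}, 1951--1987.

\bibitem{stone} Stone, C. J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} {\bf 13}, 689--705.

\bibitem{vm} van de Geer, S. and Muro, A. (2015). Penalized least squares estimation in the additive model with different smoothness for the components. {\it J. Statist. Plann. Inference}. Preprint version: arXiv:1405.6584.

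\bibitem{wahl} Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.

\bibitem{yang} Yang, Y. (2001). Nonparametric regression with dependent errors. {\it Bernoulli} {\bf 7}, 633--655.

\end{thebibliography}

\end{document}
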